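\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\OUT}{\mathtt{OUT}}
\newcommand{\IN}{\mathtt{IN}}

\begin{document}

\title{Near-optimal variable sample size strategies for nonsmooth convex optimization with cumulative samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study methods that minimize a convex finite sum or expectation through averages over the first $m$ elements of one sample, at cost $m$ per evaluation. We show that a nonmonotone choice of sample sizes attains, up to logarithmic factors, the optimal complexity of methods with unit-cost access to every element. The cost is $\tilde O(N+\sqrt{N\kappa})$ for $N$ smooth terms with condition number $\kappa$. After Moreau smoothing it is $\tilde O(N+\sqrt N/\varepsilon)$ for nonsmooth sums and $\tilde O(\varepsilon^{-2})$ for nonsmooth expectations. Decreasing the sample size is essential: without it the last two problems cost $\Omega(N/\varepsilon)$ and $\Omega(\varepsilon^{-3})$. With subgradients alone, nondecreasing strategies cost $\Omega(\varepsilon^{-4})$, while a nonmonotone one costs $\tilde O(n^{1/4}\varepsilon^{-3})$ in dimension $n$.
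\end{abstract}

\section{Introduction}

Consider the problem
\begin{equation}\label{prob}
\min_{x\in\R^n} f(x)=E[F(x,\xi)],
\end{equation}
where $F(\cdot,\xi)$ is convex and Lipschitz, but need not be differentiable. A variable sample size method with cumulative samples fixes one sequence $\xi_1,\xi_2,\ldots$ and works with the averages
\begin{equation}\label{saa}
f_m(x)=\frac1m\sum_{i=1}^m F(x,\xi_i).
\end{equation}
In the \emph{expectation case} the sequence is i.i.d. In the \emph{finite sum case} it lists $N$ data points in uniformly random order, and $f=f_N$. An evaluation of $f_m$ and its first order information at a point is a \emph{call of size $m$}. The \emph{work} of a method is the sum of the sizes of its calls. A method is \emph{monotone} if these sizes never decrease.

Several methods let the sample size move in both directions \cite{BCT,KK,KM}. Kreji\'c, Krklec Jerinki\'c and Ostoji\'c \cite{KKO} do so for nonsmooth problems by means of Inexact Restoration. In their experiments with cumulative samples, occasional decreases save work over both the full sample and an increasing schedule. They leave the optimal choice of the sample size open. This suggests two questions. What is the least work that any strategy can achieve? Does the freedom to decrease the sample size change its order?

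The natural benchmark is a method that accesses any single $F(\cdot,\xi_i)$ at unit cost. Stochastic approximation then reaches accuracy $\varepsilon$ at cost $O(\varepsilon^{-2})$ \cite{NJLS}. Accelerated variance reduction costs $\tilde O(N+\sqrt{N\kappa})$ for smooth sums with condition number $\kappa$, and $\tilde O(N+\sqrt N/\varepsilon)$ for nonsmooth sums with computable proximal maps \cite{AZ,WS}. Woodworth and Srebro \cite{WS} prove matching lower bounds, the second for $N\lesssim\varepsilon^{-2}$. These methods do not transfer to \eqref{saa}. The $i$th function can be recovered as $if_i-(i-1)f_{i-1}$, but this costs $2i-1$, so that stochastic approximation, for example, costs $\varepsilon^{-4}$.

Fixed and growing samples are analyzed in \cite{RS,PGGH,MR}, and subgradient methods for sample averages of a smooth expectation in \cite{CFTZ}. Multilevel estimators \cite{Giles} give optimal costs for hierarchies of uniformly accurate gradients \cite{PJ}. Cumulative averages need not be uniformly accurate, and the iterates can overfit a reused sample \cite{ACKL}. The closest result known to us is due to Jin, Karmarkar, Sidford and Wang \cite{JKSW}. For smooth sums and $b\le\kappa$, they use $\tilde O(\sqrt{\kappa/b})$ full gradients, each followed by $\tilde O(b)$ steps on one reused subsample of size $\tilde O(b)$. Implemented through \eqref{saa}, this costs $\tilde O((N+b^2)\sqrt{\kappa/b})$, which is at best $\tilde O(N^{3/4}\sqrt\kappa)$.

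Our main result, Theorem \ref{main}, is that cumulative averages attain the benchmark $\tilde O(N+\sqrt{N\kappa})$ for all $N$ and $\kappa$. Throughout, $\tilde O$ hides powers of the logarithms of all parameters, including the dimension. The table gives the work for nonsmooth problems. Envelope calls evaluate averages of Moreau envelopes, as explained in Section 2.
\begin{center}
\begin{tabular}{llll}
\hline
Problem & Calls & Monotone & Unrestricted\\
\hline
finite sum, $N\lesssim\varepsilon^{-2}$ & envelope & $\tilde\Theta(N/\varepsilon)$ & $\tilde O(N+\sqrt N/\varepsilon)$\\
expectation & envelope & $\tilde\Theta(\varepsilon^{-3})$ & $\tilde\Theta(\varepsilon^{-2})$\\
expectation & subgradient & $\Theta(\varepsilon^{-4})$ & $\tilde O(n^{1/4}\varepsilon^{-3})$\\
\hline
\end{tabular}
\end{center}
The lower bounds cover randomized methods and hold in dimension polynomial in $1/\varepsilon$. The one in the last row holds already for $n=O(\varepsilon^{-2}\log(1/\varepsilon))$, where the last entry is $\tilde O(\varepsilon^{-7/2})$. Thus decreasing the sample size improves the order of the work in every row. We also prove that for general unbiased subgradient estimators in unrestricted dimension, no strategy improves on $\varepsilon^{-4}$.

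The algorithm combines known tools. Its outer loop is an accelerated proximal point method \cite{LMH}. Its inner step is the gradient-corrected step of \cite{SSZ}, analyzed with the variance bound of \cite{JZ} and a stability argument in the spirit of \cite{BE,WWS}. Perturbing accurate solutions so that samples can be reused is the idea of \cite{JKSW}; our randomly shifted rounding goes back to Saks and Zhou \cite{SZ}. The recursion resembles recursive preconditioning \cite{ST}. What we add is a way to repeat the reuse at every scale with cumulative averages only. It rests on a tree of nested subsamples whose small members are cheap to evaluate, and on a contraction estimate for stratified subsamples drawn without replacement. The lower bounds use the functions of \cite{NY} and the chains and random embeddings of \cite{WS}, arranged so that most of the problem stays hidden until the sample is large.

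Section 2 states the algorithm and bounds its work. Section 3 proves convergence and the upper bounds. Section 4 compares the strategies through lower bounds, and Section 5 concludes.

\section{Proposed algorithm}

We normalize the problem as follows, and denote its optimal value by $f^*$.

\begin{assumption}\label{A1}
Each $F(\cdot,\xi)$ is convex and $1$-Lipschitz on $\R^n$, and $f$ is finite and has a minimizer $x^*$ with $\|x^*\|\le1$.
\end{assumption}

For $\eta>0$ the Moreau envelope
$$F^\eta(x,\xi)=\min_y\Big\{F(y,\xi)+\frac1{2\eta}\|y-x\|^2\Big\}$$
is convex and $1$-Lipschitz, has a $1/\eta$-Lipschitz gradient, and satisfies $F^\eta\le F\le F^\eta+\eta/2$. An \emph{envelope call} returns the value and gradient of \eqref{saa} with $F^\eta$ in place of $F$, for an $\eta$ chosen by the method. For the hinge loss this takes one scalar product per data point, as a subgradient does. Work then corresponds to the cost measure used in \cite{KKO}.

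The algorithm is stated for the smooth problem
\begin{equation}\label{smooth}
\min_x\Phi(x)=\frac1N\sum_{i=1}^N\phi_i(x)+\frac\mu2\|x\|^2,\qquad\mu>0,
\end{equation}
whose solution is denoted by $x_\mu$. A call of size $m$ returns $m^{-1}\sum_{i\le m}\nabla\phi_i(x)$.

\begin{assumption}\label{A2}
The functions $\phi_1,\ldots,\phi_N$ are a uniformly random ordering of $N$ fixed convex functions on $\R^n$ with $L$-Lipschitz gradients, $L>0$.
\end{assumption}

Put $\kappa=L/\mu$. Given $\varepsilon\in(0,1/2)$, let $r\ge2$ be the least integer for which
\begin{equation}\label{par}
M=r^{10}\quad\text{and}\quad\delta=e^{-r/8}\quad\text{satisfy}\quad
\delta\le\frac{\varepsilon}{2000\,M\,nN(1+\kappa)}.
\end{equation}
Then $r=O(\log(nN(1+\kappa)/\varepsilon))$. Let $J=\lfloor\log_MN\rfloor$ and $N_j=\lfloor N/M^j\rfloor$, so that $N_j\ge MN_{j+1}$ and $N_{J+1}=0$. Set $\mu_0=\mu$ and, for $0\le j\le J$,
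$$\mu_{j+1}=\mu+\frac{200LM^{j+1}}N,\qquad Q_j=\frac{\mu_{j+1}}{\mu_j},\qquad K_j=\big\lceil r\sqrt{Q_j}\,\big\rceil.$$
We have $Q_0=1+200M\kappa/N$, while $Q_j\le M$ and $K_j\le r^6$ for $j\ge1$. Hence \eqref{par} implies
\begin{equation}\label{small}
\delta\le\frac1{6Q_j},\qquad\delta\sqrt{1+\kappa}\le\frac1{20},\qquad K_0\le\frac1\delta.
\end{equation}

We next arrange the sample. To each word $c\in\{1,\ldots,r\}^j$, $0\le j\le J$, assign an interval of $N_j-rN_{j+1}$ positions. Place these intervals consecutively from position $1$, longer words first, and words of equal length in lexicographic order. The \emph{cell} $A_c$ is the union of the intervals of $c$ and of all its extensions. Its \emph{level} is the length of $c$, and its \emph{content} is the unordered collection of functions at its positions. Cells of level $j$ are disjoint and have $N_j$ elements. For $j<J$, the cell $A_c$ contains $A_{c1},\ldots,A_{cr}$. The cell of level $0$ is the whole sample.

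A \emph{weight of level $j$} is a probability vector $w$ on the words of length $j$. It defines the convex function
$$\phi_w=\sum_cw_c\,\frac1{N_j}\sum_{i\in A_c}\phi_i,$$
which has an $L$-Lipschitz gradient.

\begin{lemma}\label{cost}
If $w$ has level $j$, then $\nabla\phi_w(x)$ can be computed with work at most $2Nr^{-8j}$.
\end{lemma}
\begin{proof}
By telescoping, the intervals of the words of length at least $k$ fill the first $r^kN_k$ positions. For $k\ge j$, the words of length $k$ that extend a given word of length $j$ occupy one interval. These $r^j$ intervals are consecutive, and the first begins where the words of length $k+1$ end, or at position $1$ if $k=J$. Calls at their right endpoints, for $k=j,\ldots,J$, therefore give the sums over all cells of level $j$. The work is at most $\sum_{k\ge j}r^{j+k}N/M^k\le2Nr^{-8j}$.
\end{proof}

For a weight $w$ of level $j<J$ and $1\le t\le r$, define a weight $w^t$ of level $j+1$ by
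\begin{equation}\label{child}
w^t_{cs}=w_c\frac{N_{j+1}}{N_j}\ \ (s<t),\qquad
w^t_{ct}=w_c\Big(1-(t-1)\frac{N_{j+1}}{N_j}\Big),\qquad
w^t_{cs}=0\ \ (s>t).
\end{equation}
The functions in the first $t-1$ subcells of $A_c$ keep the weights they have in $\phi_w$, and subcell $t$ represents the rest of $A_c$.

All subproblems have the same form. The \emph{model} with data $(w,z,g,\lambda)$ is
$$\psi(p)=\ip gp+\phi_w(z+p)-\phi_w(z)-\ip{\nabla\phi_w(z)}p+\frac\lambda2\|p\|^2.$$
Its minimizer $p_\lambda(w,z,g)$ has norm at least $\|g\|/(L+\lambda)$. Expanding $\psi$ around $y$ shows that, for $\nu\ge0$,
\begin{equation}\label{shift}
\arg\min_s\Big\{\psi(y+s)+\frac\nu2\|s\|^2\Big\}=p_{\lambda+\nu}(w,z+y,\nabla\psi(y)).
\end{equation}

\medskip
\noindent{\bf Algorithm 1}: \texttt{NSA} (Nested Sample Averages)

\noindent Given $x_0$, return $x_0+\OUT_0(1,x_0,\nabla\Phi(x_0))$.

\smallskip
\noindent Procedure $\OUT_j(w,z,g)$, which approximates $p_{\mu_j}(w,z,g)$:
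\begin{itemize}
\item[\textbf{S0}] Let $\psi$ be the model with data $(w,z,g,\mu_j)$. Set $\tau=Q_j^{-1/2}$ and $x=v=0$.
\item[\textbf{S1}] Acceleration phase. Repeat $K_j$ times
$$y=\frac{x+\tau v}{1+\tau},\quad s=\IN_j(w,z+y,\nabla\psi(y)),\quad x\leftarrow y+s,\quad v\leftarrow(1-\tau)v+\tau y+\frac s\tau.$$
Return $x$.
\end{itemize}
Procedure $\IN_j(w,z,g)$, which approximates $p_{\mu_{j+1}}(w,z,g)$:
\begin{itemize}
\item[\textbf{S2}] If $g=0$, return $0$. Otherwise set $\lambda=\mu_{j+1}$ and $p=0$, and let $\psi$ be the model with data $(w,z,g,\lambda)$.
\item[\textbf{S3}] Correction phase. For $t=1,\ldots,r$ set
$$p\leftarrow p+\begin{cases}\OUT_{j+1}(w^t,z+p,\nabla\psi(p)),&j<J,\\-\nabla\psi(p)/\lambda,&j=J.\end{cases}$$
\item[\textbf{S4}] Rounding phase. Set $h=\delta\|g\|/((L+\lambda)\sqrt n)$ and draw $u$ uniformly from $[0,1)$. Return the vector with entries $h\lfloor p_i/h+u\rfloor$.
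\end{itemize}

The sample size decreases when Step S3 moves to the next level and increases when that level returns. Each level is visited $r^7$ times as often as the previous one at most, and Lemma \ref{cost} gives it a cost bound that is $r^8$ times smaller.

\begin{lemma}\label{work}
The work of \texttt{NSA} is $O(r^2N+r^7\sqrt{N\kappa})$.
\end{lemma}
\begin{proof}
Procedure $\IN_j$ is executed at most $K_0\prod_{i=1}^j(rK_i)\le K_0r^{7j}$ times. One execution, with the iteration of Step S1 that starts it, evaluates $\nabla\phi_w$ at no more than $r+2$ points. By Lemma \ref{cost} the work is at most $2(r+2)K_0N\sum_jr^{-j}=O(r^2N\sqrt{Q_0})$. Substituting $Q_0$ gives the claim.
\end{proof}

The same small cells serve in all iterations of Step S1, so the iterates could become dependent on them. Step S4 prevents this. With high probability, the computed step and the exact step are rounded to the same grid point, and that point does not depend on the order within the current cells.

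To make this precise, attach an independent number $u$ in advance to every possible execution of Step S4. Let $\IN_j^*$ be the procedure $\IN_j$ in which Step S3 is replaced by $p=p_{\mu_{j+1}}(w,z,g)$. Let $\OUT_j^*$ be $\OUT_j$ with $\IN_j^*$ in place of $\IN_j$. These \emph{ideal} procedures use the same numbers $u$ as the actual ones. They depend on the sample only through the function $\phi_w$.

\section{Convergence analysis}

We repeatedly use a standard fact. If $d$ is convex, has a $\Lambda$-Lipschitz gradient and has minimum zero, then
\begin{equation}\label{sqrt}
\|\nabla d\|^2\le2\Lambda d,\quad\text{and consequently $\sqrt d$ is $\sqrt{\Lambda/2}$-Lipschitz.}
\end{equation}
The first lemma shows that the ideal outer procedure is always accurate.

\begin{lemma}\label{outer}
For every input and all values of the numbers $u$, the output $x$ of $\OUT_j^*(w,z,g)$ satisfies $\|x-p^*\|\le\delta\|p^*\|$, where $p^*=p_{\mu_j}(w,z,g)$.
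\end{lemma}
\begin{proof}
Let $\nu=\mu_{j+1}-\mu_j$ and
$$H(y)=\min_s\Big\{\psi(y+s)+\frac\nu2\|s\|^2\Big\}-\psi(p^*).$$
This envelope has minimum zero at $p^*$ and a $\nu$-Lipschitz gradient. It is strongly convex with modulus $\sigma=\mu_j\nu/\mu_{j+1}=\tau^2\nu$. By \eqref{shift}, the step before rounding is $s^*=-\nabla H(y)/\nu$. Define $V=H(x)+\frac\sigma2\|v-p^*\|^2$.

Suppose first that $s=s^*$, and write $G=\nabla H(y)$. The new points satisfy $H(x^+)\le H(y)-\|G\|^2/(2\nu)$. Since $\tau(y-v)=x-y$, they also satisfy
$$\frac\sigma2\|v^+-p^*\|^2=\frac\sigma2\|(1-\tau)v+\tau y-p^*\|^2+\ip G{(1-\tau)(x-y)+\tau(p^*-y)}+\frac{\|G\|^2}{2\nu}.$$
Adding these relations and using the convexity of the squared norm, we get
\begin{align*}
V^+&\le(1-\tau)\Big[H(y)+\ip G{x-y}+\frac\sigma2\|v-p^*\|^2\Big]\\
&\quad+\tau\Big[H(y)+\ip G{p^*-y}+\frac\sigma2\|y-p^*\|^2\Big]\le(1-\tau)V.
\end{align*}
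Rounding changes $s^*$ by at most $h\sqrt n\le\delta\|s^*\|\le\delta\|y-p^*\|\le\delta\sqrt{2V/\sigma}$. By \eqref{sqrt} and $\sigma/\tau^2=\nu$, it changes $\sqrt{V^+}$ by at most $\sqrt\nu$ times this amount. Thus, by \eqref{small},
$$\sqrt{V^+}\le\big(\sqrt{1-\tau}+\sqrt2\,\delta/\tau\big)\sqrt V\le(1-\tau/4)\sqrt V.$$
Initially $V\le\nu\|p^*\|^2$. After $K_j\ge r/\tau$ iterations,
$$\|x-p^*\|\le\sqrt{2V/\sigma}\le(\sqrt2/\tau)\,\delta^2\|p^*\|\le\delta\|p^*\|.\qedhere$$
\end{proof}

Next we consider one exact correction in Step S3.

\begin{lemma}\label{step}
Let Assumption \ref{A2} hold and let $j<J$. Condition on the contents of the cells of level at most $j$ and of the cells $A_{cs}$ of level $j+1$ with $s<t$. Let $\psi$ be a fixed model with a weight $w$ of level $j$ and $\lambda=\mu_{j+1}$, and put $\Delta=\psi-\min\psi$. For a fixed $p$, let
$$p^+=p+p_\lambda(w^t,z+p,\nabla\psi(p)).$$
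Then $E[\Delta(p^+)]\le\Delta(p)/16$. For $j=J$ the same bound holds with $p^+=p-\nabla\psi(p)/\lambda$.
\end{lemma}
\begin{proof}
Translate so that $z=0$. Let $p^*$ minimize $\psi$ and put
$$d_i(x)=\phi_i(x)-\phi_i(p^*)-\ip{\nabla\phi_i(p^*)}{x-p^*}\ge0.$$
Let $d$ and $\hat d$ be the averages of the $d_i$ with the weights $w$ and $w^t$. Then $\Delta(x)=d(x)+\frac\lambda2\|x-p^*\|^2$, and the optimality condition for $p^+$ reads
\begin{equation}\label{opt}
\nabla\hat d(p^+)+\lambda(p^+-p^*)=e,\qquad e=\nabla\hat d(p)-\nabla d(p).
\end{equation}
Taking the scalar product with $p^+-p^*$ gives $\hat d(p^+)+\lambda\|p^+-p^*\|^2\le\|e\|\|p^+-p^*\|$. Therefore
\begin{equation}\label{insample}
\|p^+-p^*\|\le\|e\|/\lambda,\qquad\hat d(p^+)\le\|e\|^2/(4\lambda).
\end{equation}
For $j=J$ these relations hold with $\hat d=0$. Then $\|e\|^2\le2Ld(p)$ and $\lambda\ge200L$, so $\Delta(p^+)\le L(L+\lambda)\lambda^{-2}d(p)\le\Delta(p)/16$.

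Let $j<J$. In the rest of the proof, indices label the functions rather than their positions. Put $b=N_{j+1}$ and $\theta=L/(\lambda b)$. Since $b\ge N/(2M^{j+1})$, we have $\theta\le1/100$. Let $R_c$ be the content of $A_c$ without its first $t-1$ subcells, and let $S_c$ be the content of $A_{ct}$. The $S_c$ are independent, and $S_c$ is a uniform subset of $R_c$ of size $b<|R_c|$. With $\omega_c=w_c|R_c|/N_j\le1$, definition \eqref{child} gives
$$d=d^0+\sum_c\frac{\omega_c}{|R_c|}\sum_{i\in R_c}d_i,\qquad
\hat d=d^0+\sum_c\frac{\omega_c}b\sum_{i\in S_c}d_i,$$
with the same fixed function $d^0\ge0$. So $e$ is a sum of independent centered terms. The variance bound for sampling without replacement and \eqref{sqrt} yield
\begin{equation}\label{var}
E\|e\|^2\le\sum_c\frac{\omega_c^2}{b|R_c|}\sum_{i\in R_c}\|\nabla d_i(p)\|^2\le2\theta\lambda\,d(p).
\end{equation}

It remains to pass from $\hat d(p^+)$ to $d(p^+)$. Fix $c$, and draw $i$ uniformly from $S_c$ and $k$ uniformly from $R_c\setminus S_c$. Let $p'$ solve \eqref{opt} after $i$ is replaced by $k$ in $S_c$. The left side of \eqref{opt} is $\lambda$-strongly monotone, so
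$$\|p^+-p'\|\le\frac1{\lambda b}\big\|\nabla d_k(p^+)-\nabla d_i(p^+)-\nabla d_k(p)+\nabla d_i(p)\big\|.$$
Both parts of \eqref{sqrt} now give
\begin{equation}\label{swap}
\sqrt{d_k(p^+)}\le\sqrt{d_k(p')}+\theta\Big(\sqrt{d_k(p^+)}+\sqrt{d_i(p^+)}+\sqrt{d_k(p)}+\sqrt{d_i(p)}\Big).
\end{equation}
The pair $(p',k)$ has the same distribution as $(p^+,i)$, and each of $i,k$ is uniform on $R_c$. Define
$$a^2=E[d_i(p^+)]=E[d_k(p')],\quad\bar a^2=E[d_k(p^+)],\quad q^2=E[d_i(p)]=E[d_k(p)].$$
Taking $L^2$ norms in \eqref{swap} gives $\bar a\le a+\theta(\bar a+a+2q)$. Hence $\bar a\le2a+3\theta q$ and $\bar a^2\le8a^2+18\theta^2q^2$. The expected average over $R_c$ of the values $d_l(p^+)$ is a convex combination of $a^2$ and $\bar a^2$, so it obeys the same bound. Multiplying by $\omega_c$ and summing, we obtain
$$E[d(p^+)]\le8E[\hat d(p^+)]+18\theta^2d(p).$$
Together with \eqref{insample} and \eqref{var}, this gives $E[\Delta(p^+)]\le(5\theta+18\theta^2)d(p)\le\Delta(p)/16$.
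\end{proof}

We can now compare the actual and ideal procedures. Put
$$\pi_J=n(1+\kappa)\delta^7,\qquad\pi_j=\pi_J+rK_{j+1}\pi_{j+1}\quad(j<J).$$

\begin{lemma}\label{couple}
Let Assumption \ref{A2} hold. Conditionally on the contents of the cells of level at most $j$, every fixed input satisfies
$$P(\IN_j\ne\IN_j^*)\le\pi_j,\qquad P(\OUT_j\ne\OUT_j^*)\le K_j\pi_j.$$
\end{lemma}
\begin{proof}
The first bound implies the second. Indeed, under our conditioning, the $k$th input that $\OUT_j^*$ passes to $\IN_j^*$ is a function of the numbers $u$ of its earlier iterations. It is therefore independent of the order within the cells of level $j$, and of all numbers $u$ used in iteration $k$. So $\IN_j$ and $\IN_j^*$ differ on this input with probability at most $\pi_j$. If they agree on all $K_j$ such inputs, the two outer runs coincide.

We prove the first bound by downward induction on $j$. We may assume $g\ne0$. Consider the auxiliary run of Step S3 that uses $\OUT_{j+1}^*$ in place of $\OUT_{j+1}$. For $j=J$ it is the actual run. Let $p_0,\ldots,p_r$ be its iterates. For $j<J$, the point $p_{t-1}$ depends only on the contents of the subcells $A_{cs}$ with $s<t$ and on the numbers $u$ of the earlier corrections. Conditioning on these numbers and on the contents of all cells of level $j+1$ thus fixes the input of correction $t$. By induction and a union bound, the auxiliary and actual runs differ with probability at most $rK_{j+1}\pi_{j+1}$.

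The same description of $p_{t-1}$ allows us to apply Lemma \ref{step} with $p=p_{t-1}$. By Lemma \ref{outer}, $\|p_t-p^+\|\le\delta\|p^+-p_{t-1}\|$. Strong convexity, \eqref{sqrt} and $L/\lambda\le\kappa$ give
$$\sqrt{\Delta(p_t)}\le\sqrt{\Delta(p^+)}+\delta\sqrt{1+\kappa}\,\Big(\sqrt{\Delta(p^+)}+\sqrt{\Delta(p_{t-1})}\Big).$$
Since $\frac14+\frac1{20}(\frac14+1)<e^{-1}$, it follows from \eqref{small} that $E[\Delta(p_t)]\le e^{-2}E[\Delta(p_{t-1})]$. Moreover, $\Delta(0)\le\|g\|^2/(2\lambda)$. Hence, with $p^*=p_\lambda(w,z,g)$,
$$E\|p_r-p^*\|\le e^{-r}\|g\|/\lambda=\delta^8\|g\|/\lambda.$$
The number $u$ of Step S4 is independent of $p_r$. Two reals $a,a'$ are rounded differently with probability at most $|a-a'|/h$. So $p_r$ and $p^*$ are rounded differently with probability at most $\sqrt n\,E\|p_r-p^*\|/h\le\pi_J$. Adding the two probabilities completes the proof.
\end{proof}

\begin{theorem}\label{main}
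Let Assumption \ref{A2} hold and let $\varepsilon\in(0,1/2)$. With probability at least $1-\varepsilon$, the output $x$ of \texttt{NSA} satisfies
$$\|x-x_\mu\|\le\varepsilon\|x_0-x_\mu\|.$$
The work is $O(r^2N+r^7\sqrt{N\kappa})$, where $r=O(\log(nN(1+\kappa)/\varepsilon))$.
\end{theorem}
\begin{proof}
The model in $\OUT_0$ is $\Phi(x_0+p)-\Phi(x_0)$, and its minimizer is $x_\mu-x_0$. By Lemmas \ref{outer} and \ref{couple}, the asserted inequality fails with probability at most $K_0\pi_0$. Since $rK_{j+1}\le r^7$ and $r^{7J}\le N$, we have $\pi_0\le2N\pi_J$. By \eqref{par} and \eqref{small}, $K_0\pi_0\le2nN(1+\kappa)\delta^6\le\varepsilon$. Lemma \ref{work} bounds the work.
\end{proof}

We return to the nonsmooth problem.

\begin{theorem}\label{nonsmooth}
Let Assumption \ref{A1} hold and let $\varepsilon\in(0,1/2)$. With envelope calls one can compute $\hat x$ such that $E[f(\hat x)]-f^*\le6\varepsilon$. The work is
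$$O\Big(\Big(N+\frac{\sqrt N}\varepsilon\Big)\log^7\frac{nN}\varepsilon\Big)$$
in the finite sum case, and $O(\varepsilon^{-2}\log^7(n/\varepsilon))$ in the expectation case.
\end{theorem}
\begin{proof}
Take $\phi_i=F^\varepsilon(\cdot,\xi_i)$ and $\mu=\varepsilon$, so that $\kappa=\varepsilon^{-2}$. In the expectation case take $N=\lceil\varepsilon^{-2}\rceil$; Assumption \ref{A2} then holds conditionally on the unordered sample. The $\phi_i$ are $1$-Lipschitz, so $\|x_\mu\|\le1/\varepsilon$. Run \texttt{NSA} from $x_0=0$ with accuracy $\varepsilon^2$, and let $\hat x$ be the projection of its output onto the ball of radius $1/\varepsilon$. Theorem \ref{main} gives the stated work and $E\|\hat x-x_\mu\|\le3\varepsilon$.

In the finite sum case, $f(x_\mu)\le\Phi(x_\mu)+\varepsilon/2\le\Phi(x^*)+\varepsilon/2\le f^*+\varepsilon$.

In the expectation case we argue by stability \cite{BE}. Replacing $\xi_i$ by an independent copy moves $x_\mu$ by at most $2/(\mu N)\le2\varepsilon$ and makes it independent of $\xi_i$. Therefore $E[f(x_\mu)]\le E[\phi_i(x_\mu)]+2\varepsilon+\varepsilon/2$. Averaging over $i$ gives $E[f(x_\mu)]\le E[\Phi(x^*)]+5\varepsilon/2\le f^*+3\varepsilon$. In both cases the claim follows because $f$ is $1$-Lipschitz.
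\end{proof}

For the regularized hinge loss problem of \cite{KKO}, with features of norm at most one and regularization constant $\lambda$, one takes $\mu=\lambda$ instead. The same argument gives $\tilde O(N+\sqrt{N/(\lambda\varepsilon)})$ scalar products.

We end this section with the case in which envelopes are not available. Only the following weaker assumption is needed. Under Assumption \ref{A1} it holds for any measurable selection $g(x,\xi)\in\partial F(x,\xi)$.

\begin{assumption}\label{A3}
The function $f$ is convex and has a minimizer in the unit ball. The sample is i.i.d., and a call of size $m$ returns $m^{-1}\sum_{i\le m}g(x,\xi_i)$, where $\|g(x,\xi)\|\le1$ and $E[g(x,\xi)]\in\partial f(x)$ for all $x$.
\end{assumption}

We use two known results. First, if $Z$ is uniform on the ball of radius $\varepsilon$, then $\bar f(x)=E[f(x+Z)]$ satisfies $f\le\bar f\le f+\varepsilon$, and its gradient $E[g(x+Z,\xi)]$ is $\sqrt n/\varepsilon$-Lipschitz \cite{DBW}. Second, consider a convex function with a $\Lambda$-Lipschitz gradient on the unit ball, and an unbiased gradient estimator with variance at most $\sigma^2$. With one independent use of the estimator per iteration, $K$ iterations of the accelerated method of \cite{Lan} give expected error $O(\Lambda/K^2+\sigma/\sqrt K)$.

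\begin{theorem}\label{black}
Let Assumption \ref{A3} hold, $\varepsilon\in(0,1/2)$ and $n\le\varepsilon^{-4}$. One can compute $\hat x$ such that $E[f(\hat x)]-f^*=O(\varepsilon)$ with work $O(n^{1/4}\varepsilon^{-3}\log^2(1/\varepsilon))$.
\end{theorem}
\begin{proof}
Let $K=\lceil n^{1/4}/\varepsilon\rceil\le2\varepsilon^{-2}$, and choose an integer $\ell\ge0$ with $1\le2^\ell K\varepsilon^2\le2$. For $1\le k\le K$ and $0\le l\le\ell$ reserve disjoint intervals $B_{kl}$ of $2^l$ positions, in order of increasing $l$. Then $B_{kl}$ lies within the first $K2^{l+1}$ positions. Let $G_{kl}(x)$ be the average of $g(x,\xi_i)$ over $B_{kl}$, and let $G_{k,-1}=0$.

Apply the method of \cite{Lan} to $\bar f$. In iteration $k$ use the multilevel estimator
$$\sum_{l=0}^\ell\frac1{q_l}\sum_{s=1}^{q_l}\big(G_{kl}-G_{k,l-1}\big)(x+Z_{kls}),\qquad q_l=(\ell+1)2^{\ell-l},$$
where the $Z_{kls}$ are independent copies of $Z$. Different iterations use independent data. Given the sample, the mean of the estimator is $E_Z[G_{k\ell}(x+Z)]$. This vector has mean $\nabla\bar f(x)$ and variance at most $2^{-\ell}$. At any fixed point, $E\|G_{kl}-G_{k,l-1}\|^2\le3\cdot2^{-l}$. So the expected conditional variance is at most $\sum_l3\cdot2^{-l}/q_l=3\cdot2^{-\ell}$. Thus $\sigma^2\le4\cdot2^{-\ell}\le4K\varepsilon^2$, and the error is $O(\varepsilon)$.

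A term of level $l$ takes at most four calls of size at most $K2^{l+1}$. The total work is at most $8K^2(\ell+1)^22^\ell\le16K\varepsilon^{-2}(\ell+1)^2$.
\end{proof}

For $n>\varepsilon^{-4}$ the same bound follows from the work $O(\varepsilon^{-4})$ of stochastic approximation.

\section{Comparison of sample size strategies}

The upper bounds in the monotone column of the table are classical. The accelerated gradient method, applied to the problem in the proof of Theorem \ref{nonsmooth}, makes $\tilde O(1/\varepsilon)$ calls of size $N$. Stochastic approximation can be run with calls of sizes $i-1$ and $i$ in iteration $i$, which is monotone and costs $O(\varepsilon^{-4})$. We now show that these orders cannot be improved.

Methods may be randomized, choose their sample sizes adaptively and call at any point of $\R^n$. A method with work $W$ respects this budget in every run. Its \emph{error} is $E[f(\hat x)]-f^*$, where $\hat x$ is its output. A \emph{local call} of size $m$ reveals the germs at $x$ of all functions $F(\cdot,\xi_i)$, $i\le m$. It determines $f_m(x)$ and $\partial f_m(x)$, so it covers the line searches and the descent direction oracle of \cite{KKO}.

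\begin{theorem}\label{lower}
There is an absolute constant $C$ with the following property. Let $D\ge128$ and $k$ be positive integers, and consider the expectation case or the finite sum case with $N=2D$.
\begin{itemize}
\item[(a)] Let $D\le16k^2$ and $n\ge Ck^5\log k$. Every monotone method with envelope and local calls and work $W<kD/128$ has error at least $1/(80k)$ on some problem satisfying Assumption \ref{A1}. The same holds without monotonicity if $W\le D/128$.
\item[(b)] Let $D$ divide $k$ and let $n\ge Ck\log k$. Every monotone method with local calls and work $W\le2^{-15}kD$ has error at least $1/(20\sqrt k)$ on some problem satisfying Assumption \ref{A1}.
\end{itemize}
\end{theorem}

Part (a) with $k\asymp1/\varepsilon$ gives $\Omega(N/\varepsilon)$ for finite sums. With $D=16k^2$ it gives $\Omega(\varepsilon^{-3})$ for monotone methods and $\Omega(\varepsilon^{-2})$ for all methods. Part (b) with $D=k\asymp\varepsilon^{-2}$ gives $\Omega(\varepsilon^{-4})$. The proof uses the following standard estimate.

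\begin{lemma}\label{hide}
Take a uniformly random orthonormal frame of at most $n/2$ vectors in $\R^n$. Let $v$ and the members of a family $\mathcal V$ be fixed linear combinations of the frame, with $v\perp\mathcal V$. If $y$ is a function of $\mathcal V$ and of randomness independent of the frame, then
$$P\big(|\ip vy|>t\|v\|\|y\|\big)\le2e^{-nt^2/4}.$$
\end{lemma}
\begin{proof}
Given $\mathcal V$, the vector $v/\|v\|$ is uniform on the unit sphere of $\mathcal V^\perp$, a space of dimension at least $n/2$. The claim is the usual bound for spherical caps.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Take a random orthonormal frame $z_i,e_{ij}$, where $i\le D$ and $j\le q$. Put $a_i=z_i+q^{-1/2}\sum_je_{ij}$. For $\xi=(i,s)$ uniform on $\{1,\ldots,D\}\times\{0,1\}$, let
$$F(x,\xi)=\max\{P_s(x)-\alpha\ip{a_i}x,\ 4\|x\|-5\}.$$
The integer $q$, the number $\alpha\in(0,1]$ and the penalties $P_s$ are chosen below. Each $P_s$ is convex and $2$-Lipschitz, and vanishes on the span of the $z_i$. So $F$ is $4$-Lipschitz, and its second branch is strictly larger than the first for $\|x\|\ge9$.

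Put $\gamma=\alpha/\sqrt D$. The point $\sum_iz_i/\sqrt D$ shows that $f^*\le-\gamma$, while $f(x)>0$ for $\|x\|>5/4$. Hence $F(5x/4,\xi)/5$ satisfies Assumption \ref{A1}. Fix the sample sequence and the random seed of the method. We show that $f(\hat x)\ge-\gamma/2$ with probability at least $1/2$ over the random construction. By averaging, some fixed construction then gives error at least $\gamma/20$ after rescaling, as claimed. Only $\|\hat x\|\le5/4$ needs attention. We have
\begin{equation}\label{low}
f(\hat x)\ge\frac{P_0(\hat x)+P_1(\hat x)}2-\frac\alpha D\sum_{i=1}^D\ip{a_i}{\hat x}.
\end{equation}
The $a_i$ are orthogonal with norm $\sqrt2$. So any set of at most $D/64$ indices contributes at most $\gamma/4$ to the subtracted term.

The first call of size greater than $D/128$ and all subsequent calls are \emph{late}. The other calls are \emph{early}. Let $I$ be the set of indices $i$ that occur in the first $\lfloor D/128\rfloor$ sample elements. The assumptions allow fewer than $k$ late calls in (a), and at most $T=\lfloor k/256\rfloor$ in (b).

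\smallskip
(a) Take $q=k$ and $\alpha=\sqrt D/(4k)$, so that $\gamma=1/(4k)$. Let $\beta=k^{-5/2}/48$. Put $b_{i1}=e_{i1}$ and $b_{ij}=e_{ij}-e_{i,j-1}$ for $j\ge2$, and define
$$P_s(x)=\Big(\sum_i\sum_{j\equiv s\ (\mathrm{mod}\ 2)}\big(|\ip{b_{ij}}x|-\beta\big)_+^2\Big)^{1/2}.$$
Note that $b_{ij}\perp b_{ij'}$ for $|j-j'|\ge2$, and $b_{ij}\perp a_i$ for $j\ge2$.

Consider a simulated run with some terms of the penalties deleted. In early calls delete all terms with $i\notin I$. In late call $t$ delete those with $i\notin I$ and $j>t$. Let $\mathcal V_t$ consist of the frame vectors with $i\in I$, all $a_i$, and all $b_{ij}$ with $j\le t$. The simulated answers up to late call $t$ are functions of $\mathcal V_t$.

For a call and a sample element that it uses, let $y$ be the proximal point of the simulated function, or the calling point if the call is local. In an early call, $y$ depends only on the frame vectors with $i\in I$. In late call $t$, for an element with parity $s$, it depends only on $\mathcal V_{t-1}$ and, if $t\equiv s$, on the vectors $b_{it}$. In each case, every vector $b_{ij}$ deleted from $P_s$ is orthogonal to the vectors on which $y$ depends. Likewise, the simulated output depends only on $\mathcal V_{k-1}$, which is orthogonal to $h_i=z_i-\sqrt k\,e_{ik}$ for $i\notin I$.

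Apply Lemma \ref{hide} with threshold $\beta/13$ to all these pairs of vectors. There are at most $(W+1)Dk$ of them, so for large $C$ all the resulting bounds hold with probability at least $1/2$. On this event the true and simulated functions agree near each $y$. Indeed, for $\|y\|\le9$ the deleted terms vanish near $y$, and otherwise both functions equal the second branch. By convexity, the simulated proximal points are then the true ones. Hence the simulated run is the true run.

Now $a_i-h_i=\sum_jc_jb_{ij}$, where $c_j=\sqrt k+(k-j+1)/\sqrt k\le2\sqrt k$. The Cauchy--Schwarz inequality gives
$$\frac\alpha D\sum_{i\notin I}\ip{a_i-h_i}{\hat x}
\le\frac{2\alpha\sqrt k}D\Big(\sqrt{Dk}\,\big(P_0(\hat x)+P_1(\hat x)\big)+Dk\beta\Big)
\le\frac{P_0(\hat x)+P_1(\hat x)}2+2k^{3/2}\beta.$$
Also $|\ip{h_i}{\hat x}|\le\sqrt k\,\beta$ for $i\notin I$. So \eqref{low} gives $f(\hat x)\ge-\gamma/4-3k^{3/2}\beta=-\gamma/2$.

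\smallskip
(b) Take $q=k/D$ and $\alpha=q^{-1/2}$, so that $\gamma=k^{-1/2}$. Let $\beta=\gamma/32$, draw offsets $\beta_{ij}$ independently and uniformly from $[\beta,2\beta]$, and define
$$P_0(x)=P_1(x)=2\max_{i,j}\big(\ip{e_{ij}}x-\beta_{ij}\big)_+.$$
As in (a), with probability at least $3/4$ all early answers are those obtained by deleting the terms with $i\notin I$.

For each list of $T$ pairs $(i,j)$, consider the simulated run whose early calls keep the terms with $i\in I$, and whose late call $t$ also keeps the first $t$ listed terms. The point of late call $t$ does not depend on the offsets of the terms not kept before that call. Almost surely, the values $\ip{e_{ij}}x-\beta_{ij}$ of those terms at this point are therefore distinct, for all lists and all $t$. Keeping the largest of them makes the simulated penalty equal to the true one near the point. So the true run coincides with the simulated run for some list.

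Fix a list. Call $i$ \emph{open} if $i\notin I$ and the set $U_i$ of those $j$ for which $(i,j)$ is not listed has at least $q/2$ elements. At most $D/128+2T/q\le D/64$ indices are not open. Put
$$h_i=z_i-\frac{\sqrt q}{|U_i|}\sum_{j\in U_i}e_{ij}\quad(i\text{ open}),\qquad h=\sum_{i\text{ open}}h_i.$$
Then $\|h\|\le\sqrt{3D}$. The vector $h$ is orthogonal to all $a_i$, to the listed $e_{ij}$ and to the frame vectors with $i\in I$. Together with the offsets, these vectors determine the simulated output. By Lemma \ref{hide}, the bound $|\ip h{\hat x}|\le\|h\|\|\hat x\|/20$ holds for all lists, except with probability at most $2k^Te^{-n/1600}\le1/4$. It implies $(\alpha/D)\ip h{\hat x}\le\gamma/8$.

For open $i$, the vector $a_i-h_i$ is a nonnegative combination of the $e_{ij}$ with total weight $2\sqrt q$. Hence $\alpha\ip{a_i-h_i}{\hat x}\le P_0(\hat x)+4\beta$. Now \eqref{low} gives $f(\hat x)\ge-\gamma/4-\gamma/8-4\beta=-\gamma/2$.
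\end{proof}

Finally, we show that under Assumption \ref{A3} the dependence on the dimension in Theorem \ref{black} cannot be removed. The dimension-free work is $\Theta(\varepsilon^{-4})$, with or without monotonicity.

\begin{theorem}\label{all}
Let $k\ge2$ and let $n$ be sufficiently large in terms of $k$. Every method with work $W<k(k-1)/2$ has error at least $1/(7\sqrt k)$ on some problem satisfying Assumption \ref{A3}.
\end{theorem}
\begin{proof}
Let $U=10k^4$, and let $\xi=(\zeta,s)$ be uniform on $\{1,\ldots,U\}\times\{-1,1\}$. A \emph{string} is a sequence $\sigma$ of distinct letters from $\{1,\ldots,U\}$, of length $|\sigma|\le k$. Take a random orthonormal frame $e_j,u_{\sigma j}$, where $j\le k$ and $\sigma$ is a nonempty string. With $\gamma=k^{-3/2}/8$ and $\beta=\gamma/k^2$, put
$$f(x)=\max\Big\{\max_{j\le k}\big(\ip{e_j}x-3j\gamma\big),\ 2\|x\|-3\Big\}.$$
Where the last branch attains the maximum, let $g(x,\xi)$ be its gradient. This includes all $x$ with $\|x\|>3$. Elsewhere let $j(x)$ be the least maximizing index. Let $\sigma(x)$ be a longest string of length less than $k$ such that $|\ip{u_{\sigma j}}x|>\beta$ for some $j$. Ties are broken by a fixed order, and $\sigma(x)$ is empty if there is no such string. Set $g(x,\xi)=0$ if $\zeta$ occurs in $\sigma(x)$, and otherwise
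$$g(x,\xi)=\frac U{U-|\sigma(x)|}\big(e_{j(x)}+s\,u_{\sigma(x)\zeta,\,j(x)}\big).$$
Then $E[g(x,\xi)]\in\partial f(x)$ and $\|g\|\le2$.

The first $W$ sample elements have distinct letters with probability at least $79/80$. Fix such a sample and the seed of the method. A pair $(\sigma,j)$ is \emph{revealed} once a vector $e_j+su_{\sigma j}$ has occurred in an answer. Its sign $s$ is determined by the last letter of $\sigma$, and at most $W$ pairs are revealed. These vectors are orthogonal to every unrevealed $u_{\sigma j}$, and to every $h_j=e_j-\sum su_{\sigma j}$, where the sum is over the revealed pairs with index $j$.

Record for each call its size, the active branch and $\sigma(x)$. The number of possible records is bounded in terms of $k$. For a fixed record, the next point is a function of the revealed vectors. Apply Lemma \ref{hide} and a union bound over the records. For large $n$, with probability at least $9/10$, every point $x$ of the run with $\|x\|\le3$ satisfies $|\ip{h_j}x|\le\beta$ for all $j$, and $|\ip{u_{\sigma j}}x|\le\beta$ for all pairs not yet revealed.

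On this event we prove by induction that every revealed pair has $|\sigma|\ge j$, and that the letters of $\sigma$ were appended in different calls. A call that appends the letter of $\xi_i$ has size at least $i$. So the induction hypothesis implies $1+\cdots+|\sigma|\le W$, and hence $|\sigma|\le k-2$.

Let $x$ be the next point, with $\|x\|\le3$. The string $\sigma(x)$ is empty or belongs to a revealed pair. If $j>|\sigma(x)|$, every revealed $(\sigma,j)$ has $|\sigma(x)|<|\sigma|<k$, so $|\ip{u_{\sigma j}}x|\le\beta$. Therefore
\begin{equation}\label{last}
|\ip{e_j}x|\le(W+1)\beta\le\gamma\qquad\text{for all }j>|\sigma(x)|.
\end{equation}
The offsets $3j\gamma$ force $j(x)\le|\sigma(x)|+1$. Thus newly revealed pairs have both properties, and the induction is complete.

Applying \eqref{last} to the output with $j=k$ gives $f(\hat x)\ge-4k\gamma=-1/(2\sqrt k)$; for $\|\hat x\|>3$ this bound is trivial. The point $-\sum_je_j/\sqrt k$ shows that $f^*\le-1/\sqrt k$. The rescaled function $f(3x/2)/3$ with the estimator $g(3x/2,\xi)/2$ satisfies Assumption \ref{A3}. By averaging, its error is at least $\frac{79}{80}\cdot\frac9{10}\cdot\frac1{6\sqrt k}\ge\frac1{7\sqrt k}$ for some frame.
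\end{proof}

\section{Conclusions}

When the sample functions are smooth or have computable Moreau envelopes, cumulative averages are as efficient as access to individual sample elements, up to logarithmic factors. For nonsmooth problems this efficiency requires decreases of the sample size, since every monotone strategy loses a polynomial factor. This gives a worst-case counterpart to the numerical observations of \cite{KKO}.

Our algorithm follows a predetermined schedule and has large logarithmic factors. We have not tested it numerically, and we do not know whether an adaptive rule of Inexact Restoration type attains the same bounds. We also do not determine the optimal work of nonmonotone methods with subgradient calls under Assumption \ref{A1}. It lies between $\Omega(\varepsilon^{-2})$ and $\tilde O(\min\{n^{1/4}\varepsilon^{-3},\varepsilon^{-4}\})$. Theorem \ref{all} does not close this gap, because its estimator need not be a subgradient of a convex sample function.

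\end{document}
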